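# Damped recovery for streaming low-rank approximation in tree tensor network format

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known error bounds for the tree tensor network Nyström method (TTNN) of Bucci and Verzella grow exponentially with the number of nodes of the tree. We introduce damped TTNN (DTTNN), which keeps the sketches and output ranks of TTNN and changes only the recovery. For arbitrary dimension reduction matrices, we prove a deterministic bound that is linear in the number of nodes and whose exponent is the register number of the tree. This number is $1$ for tensor trains and at most $1+\log_2 d$ for binary trees with $d$ modes. We also show that, on every tree, no recovery from these sketches achieves an exponent of smaller order. The analysis gives probabilistic bounds for Gaussian sketchings with any oversampling, for nested tensor network sketchings, and for sequential sketchings.

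## 1. Introduction

Tensors of high order can rarely be stored entry by entry. They are handled through compressed formats such as the tensor train (TT) [1] and the hierarchical Tucker format [2], both of which are tree tensor networks (TTN). When a tensor arrives as a stream of additive updates, its compressed form has to be recovered from a small linear sketch.

For matrices, this is done by the generalized Nyström method (GN) [3, 4], a one-pass relative of the randomized SVD [5]. GN has been carried over to the TT format [6], to the Tucker format [7], and, by Bucci and Verzella [8], to arbitrary trees. Their method, TTNN, applies one GN projector at each of the $N$ non-root nodes. Let $\rho$ and $\tau$ bound the constants that measure the quality of the right and left dimension reduction matrices (DRMs) at a single node. Their main deterministic result [8, Theorem 6.4] gives

$$
\|\mathcal T-\widehat{\mathcal T}_{TTNN}\|_F\le \rho\tau\,(1+\eta+\dots+\eta^{N-1})\,\|\mathcal T-\mathcal T_{\hat{\mathcal R}}\|_F,\qquad \eta=1+\sqrt{\tau^2-1}\ge\tau, \tag{1.1}
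$$

where $\mathcal T_{\hat{\mathcal R}}$ is a best approximation of TTN rank $\hat{\mathcal R}$. Their bound for Gaussian DRMs [8, Theorem 6.6] is also exponential in $N$.

This paper shows that the same sketches determine an approximant of the same ranks with

$$
\|\mathcal T-\widehat{\mathcal T}_{DTTNN}\|_F\le 2N\rho\,\big((1+\rho)\tau\big)^{\pi}\,\|\mathcal T-\mathcal T_{\hat{\mathcal R}}\|_F, \tag{1.2}
$$

where $\pi$ is the register number of the tree. For fixed $\rho$ and $\tau$, the constant is linear in $d$ for tensor trains and polynomial in $d$ for all trees of bounded degree. The recovery solves small semidefinite programs and takes the bound $\tau$ as an input. We prove that this input cannot be dispensed with, and that an exponent of order $\pi$ is necessary on every tree.

Several earlier works avoid exponential constants in other settings. Mahankali, Woodruff, and Zhang [9] obtain $(1+\epsilon)$-approximations in TT and tree formats from purpose-built sketches, with output ranks that grow polynomially with $d$. For TT cross approximation, the bounds in [10, 11] have exponent about $\log_2 d$ and depend on the conditioning of the intersection matrices. Osinsky [12] removes this dependence in the entrywise norm. Embedding properties of structured DRMs are established in [13, 14, 15].

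Some of our ingredients come from other areas. Matrix inequalities are used to enforce stability in system identification [16], and a convex projection prevents the compounding of errors in low-rank sequence models in [17]. Our objective is the semidefinite form of the Bures–Wasserstein distance [18]. The register number comes from code generation [19], our partition of the tree is a variant of the heavy path decomposition [20], and the lower bound adapts error reduction by majority vote [21].

Section 2 collects the matrix facts that we need, and section 3 fixes the notation for trees. Section 4 describes DTTNN. Section 5 contains the deterministic analysis, the probabilistic analysis, and the lower bounds. Structured and sequential sketchings are treated in section 6, and section 7 concludes.

## 2. Randomized matrix low-rank approximation

Let $X$ and $Y$ be DRMs with $r$ and $r+p$ columns. The GN approximant of a matrix $A$ is $AX(Y^TAX)^\dagger Y^TA$. Let $\hat V$ contain the first $\hat r$ right singular vectors of $A$, where $1\le\hat r\le r$, and let $Q$ be an orthonormal basis of the range of $AX$. If $X^T\hat V$ and $Y^TQ$ have full column rank, we set

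$$
\begin{aligned}
\rho&=\|X(\hat V^TX)^\dagger\|_2=\sqrt{1+\|\hat V_\perp^TX(\hat V^TX)^\dagger\|_2^2},\\
\tau&=\|(Y^TQ)^\dagger Y^T\|_2=\sqrt{1+\|(Y^TQ)^\dagger Y^TQ_\perp\|_2^2}.
\end{aligned}\tag{2.1}
$$

These are the constants used in [8]. We regard them as infinite when the rank conditions fail. With $E=A(I-\hat V\hat V^T)$, we have

$$
A-AX(\hat V^TX)^\dagger\hat V^T=E-EX(\hat V^TX)^\dagger\hat V^T. \tag{2.2}
$$

The two terms on the right have orthogonal row spaces, so the Frobenius norm of (2.2) is at most $\rho\|E\|_F$.

A standard Gaussian matrix $G\in\mathbb R^{b\times a}$ with $b\ge a$ satisfies

$$
\mathbb P\{\|G^\dagger\|_2\ge t\}\le\Big(\frac{e\sqrt b}{(b-a+1)\,t}\Big)^{b-a+1},\qquad t>0. \tag{2.3}
$$

For $a\ge2$, see [5, Proposition A.3]. For $a=1$, bound the Gaussian density on the ball of radius $1/t$ by its maximum.

## 3. Tree tensor network

Let $\mathcal T\in\mathbb R^{n_1\times\dots\times n_d}$. An *index tree* is a rooted tree whose nodes $v$ carry nonempty sets of modes $I_v$. The root $o$ carries all modes, and the children of $v$ carry disjoint subsets of $I_v$. Modes of $I_v$ that belong to no child are the *own modes* of $v$. We write $N$ for the number of non-root nodes.

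The matricization $\mathcal T^v$ has its rows indexed by the modes in $I_v$, so $\mathcal T^o$ is the vectorization of $\mathcal T$. Each factor of a Kronecker product acts on the indices of the node that labels it. Products are tacitly completed by identities on the remaining indices, and an empty product is an identity.

A tensor has TTN rank at most $\hat{\mathcal R}=(\hat r_v)$ if its matricization at each $v\neq o$ has rank at most $\hat r_v$. By the Eckart–Young theorem,

$$
\varepsilon:=\max_{v\ne o}\Big(\sum_{i>\hat r_v}\sigma_i(\mathcal T^v)^2\Big)^{1/2}\le\|\mathcal T-\mathcal T_{\hat{\mathcal R}}\|_F .
$$

**Definition 3.1 (register number).** A leaf has $\pi_v=1$. The children $c_1,\dots,c_m$ of any other node $v$ are ordered so that $\pi_{c_1}\ge\dots\ge\pi_{c_m}$, and

$$
\pi_v=\max_{1\le i\le m}(\pi_{c_i}+i-1).
$$

The register number of the tree is $\pi=\pi_o$.

We always list children in this order, and we call $c_1,\dots,c_{i-1}$ the *elder siblings* of $c_i$.

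**Definition 3.2 (chains).** Join each non-root inner node to its first child. This partitions the non-root nodes into paths called *chains*. A chain is listed as $v_1,\dots,v_\ell$, from its leaf $v_1$ to its *top* $v_\ell$. We denote by $\lambda_v$ the largest number of chains met by a path from $v$ down to a leaf, and set $\lambda=\lambda_o$.

The TT tree is a path and has $\pi=\lambda=1$. The Tucker tree has $\pi=d$ and $\lambda=1$.

**Lemma 3.3.** *We have $\lambda\le\pi$. If every node has at most $m\ge2$ children, then $\pi\le1+(m-1)\log_m d$.*

*Proof.* The register number never increases along a downward path, and it decreases at each step to a child other than the first. This gives $\lambda\le\pi$.

For the second claim, we show by induction that at least $m^{(\pi_v-1)/(m-1)}$ leaves lie below $v$. If the maximum defining $\pi_v$ is attained at $i$, then $i$ children have register number at least $\pi_v-i+1$. They contain at least $i\,m^{(\pi_v-i)/(m-1)}$ leaves, and $i\ge m^{(i-1)/(m-1)}$ by concavity of the logarithm. $\square$

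## 4. Damped tree tensor network approximation

**Sketch phase.** This phase is that of [8]. Each node $v\ne o$ has DRMs $X_v$ and $Y_v$ with $r_v$ and $r_v+p_v$ columns, and $X_o=1$. With $Z_v=\mathcal T^vX_v$, we store only

$$
\Omega_v=Y_v^TZ_v\quad(v\ne o),\qquad \Psi_v=\Big(\bigotimes_c Y_c^T\Big)Z_v ,
$$

where $c$ runs over the children of $v$.

**Recovery phase.** Let $W_v=(\bigotimes_c\Omega_c^\dagger)\Psi_v$. Given *damping matrices* $\Delta_v\in\mathbb R^{r_v\times r_v}$, with $\Delta_o=1$, define from the leaves upwards

$$
\widetilde Z_v=\Big(\bigotimes_c\widehat Z_c\Big)W_v,\qquad \widehat Z_v=\widetilde Z_v\Delta_v,\qquad \widehat{\mathcal T}^o=\widehat Z_o . \tag{4.1}
$$

Thus $\widehat{\mathcal T}$ is the TTN with cores $W_v\Delta_v$ and ranks $r_v$. The choice $\Delta_v=I$ gives TTNN, which applies the projectors $P_v=Z_v\Omega_v^\dagger Y_v^T$ from the root to the leaves.

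Fix $\tau\ge1$. If $Y_v^T$ shrinks no vector in the range of $Z_v$ by more than a factor $\tau$, then

$$
Z_v^TZ_v\preceq\tau^2\,\Omega_v^T\Omega_v . \tag{4.2}
$$

The matrices $\widehat Z_v$ produced by TTNN can violate this inequality by an exponentially large factor. We choose the smallest damping, in a weighted sense, that restores it along a whole chain.

For a node $v\neq o$ with $m\ge0$ children, define the weights

$$
\omega_v=\tau+\tau^m+\sum_{i=2}^m\tau^{i-1}K_{c_i},\qquad K_v=\omega_v+K_{c_1}, \tag{4.3}
$$

where $K_v=\omega_v$ at a leaf. Consider a chain $v_1,\dots,v_\ell$, and suppose that the Gram matrices $\Gamma_c=\widehat Z_c^T\widehat Z_c$ are known for all children $c$ that hang off it. For symmetric variables $A_j\in\mathbb R^{r_{v_j}\times r_{v_j}}$, set

$$
\widetilde A_1=W_{v_1}^TW_{v_1},\qquad \widetilde A_j=W_{v_j}^T\big(A_{j-1}\otimes\Gamma_{c_2}\otimes\dots\otimes\Gamma_{c_m}\big)W_{v_j}\quad(j\ge2),
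$$

where $c_2,\dots,c_m$ are the other children of $v_j$. Since $\widetilde A_j$ is linear in $A_{j-1}$, the following is a semidefinite program:

$$
\min_{A_j,F_j}\ \sum_{j=1}^\ell\frac{\operatorname{tr}(\widetilde A_j-2F_j+A_j)}{\omega_{v_j}}
\quad\text{subject to}\quad
\begin{bmatrix}\widetilde A_j&F_j\\F_j^T&A_j\end{bmatrix}\succeq0,\quad A_j\preceq\tau^2\Omega_{v_j}^T\Omega_{v_j}. \tag{4.4}
$$

Its feasible set is compact and contains zero, so a minimizer exists.

**Algorithm 4.1 (DTTNN).**

*Input:* the sketches $\Omega_v,\Psi_v$ and a number $\tau\ge1$.

1. Compute all $W_v$ and the weights (4.3).
2. Process each chain after all chains that hang off it:
   - solve (4.4) and set $\Delta_{v_j}=\widetilde A_j^\dagger F_j$;
   - for $v=v_1,\dots,v_\ell$, compute $\Gamma_v=\Delta_v^TW_v^T(\bigotimes_c\Gamma_c)W_v\Delta_v$.
3. Return the cores $W_v\Delta_v$.

Each node contributes matrix inequalities of orders $2r_v$ and $r_v$, whatever the mode sizes. The large matrices in (4.1) are never formed.

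## 5. Error analysis

We first prove a bound under local hypotheses and specialize it to arbitrary DRMs. We then verify these hypotheses for random DRMs, and finally turn to lower bounds. Throughout, $\widehat{\mathcal T}$ is the output of Algorithm 4.1. The objects $\hat V_v,E_v,\rho_v,\tau_v$ are those of section 2 for $\mathcal T^v$, $X_v$, $Y_v$, and $\hat r_v$.

### 5.1. Deterministic analysis of DTTNN

Let $U_v=\widehat Z_v-\widetilde Z_v$ be the change caused by damping at $v$.

**Lemma 5.1.** *Every $v\ne o$ satisfies $\Gamma_v\preceq\tau^2\Omega_v^T\Omega_v$. If (4.2) holds along a chain $v_1,\dots,v_\ell$, then*

$$
\sum_{j=1}^\ell\frac{\|U_{v_j}\|_F^2}{\omega_{v_j}}\le\sum_{j=1}^\ell\frac{\|Z_{v_j}-\overline Z_j\|_F^2}{\omega_{v_j}},
$$

*where $\overline Z_1=Z_{v_1}$ and $\overline Z_j=(Z_{v_{j-1}}\otimes\widehat Z_{c_2}\otimes\dots\otimes\widehat Z_{c_m})W_{v_j}$ for $j\ge2$.*

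*Proof.* Write $\Delta_j=\Delta_{v_j}$. The block inequality in (4.4) implies

$$
\widetilde A_j\Delta_j=F_j,\qquad \Delta_j^T\widetilde A_j\Delta_j=F_j^T\widetilde A_j^\dagger F_j\preceq A_j .
$$

The map $A_{j-1}\mapsto\widetilde A_j$ preserves the semidefinite order. Induction on $j$ therefore gives $\widetilde Z_{v_j}^T\widetilde Z_{v_j}\preceq\widetilde A_j$ and $\Gamma_{v_j}\preceq A_j$, which proves the first claim. Moreover,

$$
\|U_{v_j}\|_F^2\le\operatorname{tr}\big((\Delta_j-I)^T\widetilde A_j(\Delta_j-I)\big)\le\operatorname{tr}(\widetilde A_j-2F_j+A_j).
$$

Hence the left side of the second claim is at most the optimal value of (4.4).

Now take $A_j=Z_{v_j}^TZ_{v_j}$ and $F_j=\overline Z_j^TZ_{v_j}$. Then $\widetilde A_j=\overline Z_j^T\overline Z_j$, so the block matrix in (4.4) is a Gram matrix. By (4.2) this point is feasible, and its objective value is the right side of the claim. $\square$

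Set $M_v=\widehat Z_v\Omega_v^\dagger Y_v^T$. The first part of Lemma 5.1 shows that $\ker\Omega_v\subseteq\ker\widehat Z_v$, and that

$$
\|\widehat Z_v\Omega_v^\dagger\|_2\le\tau,\qquad \widehat Z_v=M_vZ_v,\qquad \widetilde Z_v=\Big(\bigotimes_cM_c\Big)Z_v . \tag{5.1}
$$

In the same way, (4.2) gives $\|Z_v\Omega_v^\dagger\|_2\le\tau$ and $P_vZ_v=Z_v$.

We measure errors on partially sketched tensors. Let $u$ be $v$ or an ancestor of $v$, and define

$$
S_{v,u}=X_u\otimes\bigotimes_aY_a,\qquad Z_{v,u}=\mathcal T^vS_{v,u}.
$$

Here $a$ runs over the elder siblings of the nodes on the path from $v$ to $u$, with $u$ excluded. In particular, $Z_{v,v}=Z_v$.

**Lemma 5.2.** *Let $v$ have children $c_1,\dots,c_m$, and let $\Theta_i=L_iY_{c_i}^T$ be square matrices with $\|L_i\|_2\le\tau$. Then*

$$
\|(\Theta_1\otimes\dots\otimes\Theta_m-I)Z_{v,u}\|_F\le\sum_{i=1}^m\tau^{i-1}\|(\Theta_i-I)Z_{c_i,u}\|_F .
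$$

*Proof.* The matrix on the left equals $\sum_i\big(\Theta_1\otimes\dots\otimes\Theta_{i-1}\otimes(\Theta_i-I)\big)Z_{v,u}$. Removing $L_1,\dots,L_{i-1}$ from the $i$th term costs a factor $\tau^{i-1}$. Finally, $(Y_{c_1}^T\otimes\dots\otimes Y_{c_{i-1}}^T)Z_{v,u}$ is a reshaping of $Z_{c_i,u}$. $\square$

**Lemma 5.3.** *Assume (4.2) for all $v\ne o$. Assume also that, for every $v\neq o$ and every proper ancestor $u$, we can write $Z_{v,u}=Z_vH_{v,u}+R_{v,u}$ with*

$$
\|H_{v,u}\|_2\le\rho,\qquad \|JR_{v,u}\|_F\le\delta\quad\text{for }J\in\Big\{I,\ Y_v^T,\ \bigotimes_cY_c^T\Big\}. \tag{5.2}
$$

*Then $\|\mathcal T-\widehat{\mathcal T}\|_F\le2N(1+\rho)^\lambda\tau^\pi\delta$.*

*Proof.* Let $e(v,u)=\|(M_v-I)Z_{v,u}\|_F$. We claim that the top $b$ of every chain satisfies

$$
e(b,u)\le(1+\rho)^{\lambda_b}K_b\,\delta\qquad\text{for every proper ancestor }u. \tag{5.3}
$$

Consider a chain $v_1,\dots,v_\ell=b$, and assume (5.3) for the chains that hang off it. Put $\delta'=(1+\rho)^{\lambda_b-1}\delta\ge\delta$. The top $c$ of any such chain has $\lambda_c\le\lambda_b-1$, so $e(c,u)\le K_c\delta'$ for all its proper ancestors $u$.

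We first bound the damping. For $j\ge2$ we have $\overline Z_j=(P_{c_1}\otimes M_{c_2}\otimes\dots\otimes M_{c_m})Z_{v_j}$, where $c_1=v_{j-1}$. Since $P_{c_1}Z_{c_1}=Z_{c_1}$,

$$
\|(P_{c_1}-I)Z_{c_1,v_j}\|_F=\|(P_{c_1}-I)R_{c_1,v_j}\|_F\le(\tau+1)\delta .
$$

Lemma 5.2 with $u=v=v_j$ now gives

$$
\|Z_{v_j}-\overline Z_j\|_F\le(\tau+1)\delta+\sum_{i\ge2}\tau^{i-1}K_{c_i}\delta'\le\omega_{v_j}\delta' .
$$

As $\sum_j\omega_{v_j}=K_b$, Lemma 5.1 and the Cauchy–Schwarz inequality yield

$$
\sum_{j=1}^\ell\|U_{v_j}\|_F\le K_b\delta' . \tag{5.4}
$$

We next follow the error along the chain. For $v=v_j$, (5.1) gives

$$
\Big(M_v-\bigotimes_cM_c\Big)Z_{v,u}=U_vH_{v,u}+\Big(M_v-\bigotimes_cM_c\Big)R_{v,u}.
$$

By (5.1) and (5.2), this matrix has norm at most $\rho\|U_v\|_F+(\tau+\tau^m)\delta$. Adding the bound of Lemma 5.2 for $(\bigotimes_cM_c-I)Z_{v,u}$, we obtain

$$
e(v_j,u)\le e(v_{j-1},u)+\rho\|U_{v_j}\|_F+\omega_{v_j}\delta',
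$$

with $e(v_0,u)=0$. The previous error enters with coefficient one. Summing over $j$ and using (5.4) proves (5.3).

Let $N_v$ be the number of nodes in the subtree of $v$. We have $\pi_v\ge\max\{1,m\}$ and $\pi_v\ge\pi_{c_i}+i-1$, so induction in (4.3) gives $K_v\le2N_v\tau^{\pi_v}$. Every child of the root is the top of a chain. Lemma 5.2 at the root therefore gives

$$
\|\mathcal T-\widehat{\mathcal T}\|_F\le\sum_i\tau^{i-1}e(c_i,o)\le(1+\rho)^\lambda\delta\sum_i2N_{c_i}\tau^{\pi_{c_i}+i-1}\le2N(1+\rho)^\lambda\tau^\pi\delta.\qquad\square
$$

To *normalize* a DRM $X$ means to replace it by $\overline X=X\big((X^TX)^{1/2}\big)^\dagger$. This can be done after the pass over the data, by multiplying the sketches by small matrices. We can now state the main result.

**Theorem 5.4 (Deterministic accuracy bound for DTTNN).** *Let $X_v,Y_v$ be arbitrary DRMs and let $\hat r_v\le r_v$. Suppose that $\rho_v\le\rho$ and $\tau_v\le\tau$ for all $v\ne o$, with $\tau\geq 1$. Then Algorithm 4.1, run with parameter $\tau$ on the normalized sketches, satisfies*

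$$
\|\mathcal T-\widehat{\mathcal T}\|_F\le2N\rho(1+\rho)^\lambda\tau^\pi\,\varepsilon\le2N\rho\big((1+\rho)\tau\big)^\pi\|\mathcal T-\mathcal T_{\hat{\mathcal R}}\|_F .
$$

*Proof.* We apply Lemma 5.3 to the normalized DRMs. They have norm at most one, and $\overline X\,\overline X^T$ is the orthogonal projector onto the range of $X$. In particular, the range of $Z_v$ is unchanged. Let $Q$ be an orthonormal basis of it. Any $z$ in this range satisfies

$$
\|z\|_2=\|(Y_v^TQ)^\dagger Y_v^T\overline Y_v\overline Y_v^Tz\|_2\le\tau\|\overline Y_v^Tz\|_2,
$$

which is (4.2).

Take $H_{v,u}=\overline X_v^TX_v(\hat V_v^TX_v)^\dagger\hat V_v^TS_{v,u}$. Since $\|S_{v,u}\|_2\le1$, we have $\|H_{v,u}\|_2\le\rho$. The remainder $R_{v,u}$ is the matrix (2.2) multiplied by $S_{v,u}$. Hence (5.2) holds with $\delta=\rho\varepsilon$. $\square$

For tensor trains the constant is $2(d-1)\rho(1+\rho)\tau$, whereas the constant in (1.1) is at least $\rho\tau^{d-1}$. For binary trees it is at most $2N\rho\,((1+\rho)\tau)^{1+\log_2d}$. No assumption on the singular values of $\mathcal T^v$ or $\Omega_v$ is needed.

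### 5.2. Probabilistic analysis of DTTNN

For random DRMs, the constants (2.1) grow with the size of the matricizations. We avoid this by applying Lemma 5.3 directly, without normalization. Fix $q\ge2$. A random matrix $X$ is *$q$-nonexpansive* if $\mathbb E\|X^Tx\|_2^q\le\|x\|_2^q$ for every fixed $x$.

**Lemma 5.5.** *A Kronecker product $S$ of identities and independent $q$-nonexpansive matrices is $q$-nonexpansive. If $V$ is fixed and has at most $k$ orthonormal columns, then $\mathbb E\|V^TS\|_2^q\le\zeta^q$, where $\zeta=\min\{\sqrt k,\ 2\cdot5^{k/q}\}$.*

*Proof.* Minkowski's inequality in $L^{q/2}$, applied to the squared column norms, gives $\mathbb E\|X^TB\|_F^q\le\|B\|_F^q$ for every fixed $B$. Applying the factors one at a time proves the first claim. Taking $B=V$ gives the bound $\sqrt k$. Finally, $\|S^TV\|_2\le2\max_y\|S^TVy\|_2$, where $y$ ranges over a $1/2$-net of the unit sphere with at most $5^k$ points. $\square$

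**Theorem 5.6.** *Let $0<\beta<1$, $\tau\ge1$, and $k=\max_v\hat r_v$. Assume the following.*

1. *For every node $u$ and all nodes $a_1,\dots,a_j$ with disjoint index sets in the subtree of $u$ (which includes $u$), the matrices $X_u,Y_{a_1},\dots,Y_{a_j}$ are independent.*
2. *All DRMs are $q$-nonexpansive.*
3. *For every $v\neq o$ and every fixed $Q$ with at most $r_v$ orthonormal columns, each of the events $\sigma_{\min}(Y_v^TQ)<1/\tau$ and $\sigma_{\min}(X_v^T\hat V_v)<1/\rho$ has probability at most $\beta/(4N)$.*

*Set $\mu=(16N^2/\beta)^{1/q}$. Then, with probability at least $1-\beta$,*

$$
\|\mathcal T-\widehat{\mathcal T}\|_F\le2N\mu\,(1+\mu\zeta\rho)^{\lambda+1}\tau^\pi\,\varepsilon .
$$

*Proof.* Since $X_v$ and $Y_v$ are independent, we may take $Q$ to be a basis of the range of $Z_v$. Outside an event of probability $\beta/2$, we then have (4.2) and $\sigma_{\min}(X_v^T\hat V_v)\ge1/\rho$ for all $v\neq o$.

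There are at most $2N^2$ pairs $(v,u)$ in which $v\ne o$ and $u$ is $v$ or an ancestor of $v$. For each pair, consider the four inequalities

$$
\|\hat V_v^TS_{v,u}\|_2\le\mu\zeta,\qquad \|JE_vS_{v,u}\|_F\le\mu\varepsilon\quad\text{with $J$ as in (5.2)}.
$$

The DRMs occurring in any one of them are independent by assumption 1. By Lemma 5.5 and Markov's inequality, each fails with probability at most $\mu^{-q}$. Thus all of them hold outside an event of probability $\beta/2$.

Take $H_{v,u}=(\hat V_v^TX_v)^\dagger\hat V_v^TS_{v,u}$, whose norm is at most $\mu\zeta\rho$. By (2.2), $R_{v,u}=E_vS_{v,u}-E_vS_{v,v}H_{v,u}$. Lemma 5.3 now applies with $\mu\zeta\rho$ in place of $\rho$ and with $\delta=\mu(1+\mu\zeta\rho)\varepsilon$. $\square$

From now on, $q$ is an even integer with $q\ge\max_vr_v$ and $q\ge\ln(16N^2/\beta)$. Define

$$
\varphi(a,b)=\frac{e\sqrt{b(b+q)}}{b-a+1}\Big(\frac{8N}\beta\Big)^{\frac1{b-a+1}},\qquad \rho_G=\max_v\varphi(\hat r_v,r_v),\qquad \tau_G=\max_v\varphi(r_v,r_v+p_v).
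$$

**Corollary 5.7 (Gaussian DRMs).** *Let $\hat r_v\le r_v$ and $p_v\ge0$. Take independent standard Gaussian DRMs, and divide each by $\sqrt{b+q}$, where $b$ is its number of columns. With parameter $\tau_G$, and with probability at least $1-\beta$,*

$$
\|\mathcal T-\widehat{\mathcal T}\|_F\le6N(29\rho_G)^{\lambda+1}\tau_G^\pi\,\|\mathcal T-\mathcal T_{\hat{\mathcal R}}\|_F . \tag{5.5}
$$

*Proof.* Assumption 2 follows from $\mathbb E(\chi_b^2)^{q/2}=\prod_{j=0}^{q/2-1}(b+2j)\le(b+q)^{q/2}$. Assumption 3 follows from (2.3), even with $\beta/(8N)$ in place of $\beta/(4N)$. Finally, $\mu\le e$, $\zeta\le10$, and $\rho_G\ge1$. $\square$

The parameter $\tau_G$ does not depend on $\mathcal T$. Under the hypotheses of [8, Theorem 6.6], namely $p_v\ge2$ and $r_v\ge\hat r_v+2$, the constant in (5.5) for tensor trains is $O(d^2q^3/\beta)$. It remains polynomial with no oversampling at all. If $p_v$ and $r_v-\hat r_v$ are at least $\alpha q$ for some fixed $\alpha>0$, the constant is at most $NC_\alpha^\pi$ on any tree.

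### 5.3. Lower bounds

We first show that both the change of recovery and the input $\tau$ are needed.

**Example 5.8.** Take the TT tree with nodes $\{1,\dots,j\}$, indices in $\{0,1\}$, and $\hat r_j=r_j=1$. Let $X_j$ and $Y_j$ select the all-zero multi-index. Let $\mathcal T$ be the indicator of the multi-indices that contain at most one $1$, and let $\mathcal T'$ be the all-ones tensor. The two tensors have the same sketches.

For $\mathcal T$ we have $\tau_j=\sqrt{j+1}\le\sqrt d$. In suitable orthonormal bases, the nonzero block of $\mathcal T^j$ is

$$
\begin{bmatrix}1&\sqrt{d-j}\\ \sqrt j&0\end{bmatrix}.
$$

Its positive leading right singular vector $(a,b)$ satisfies $\sqrt{d-j}\,b=(\sigma_1^2-1-j)a\le(d-j)a$. Hence $\rho_j=1/a\le\sqrt d$, and Theorem 5.4 gives the constant $O(d^{5/2})$.

On the other hand, $\mathcal T'$ has rank one and finite constants (2.1). Any method that satisfies a relative error bound for all values of $\rho$ and $\tau$ at once, as TTNN does, must return $\mathcal T'$. Its error on $\mathcal T$ is at least $2^{d/2}-\sqrt{d+1}$, while $\|\mathcal T\|_F=\sqrt{d+1}$.

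We now bound the exponent from below, for methods that may know $\rho$, $\tau$, and the DRMs. Appending zero columns to a DRM changes neither the information in the sketch nor (2.1), so the examples also cover $\hat r_v<r_v$ and $p_v>0$.

A *majority tree of gain $h$* is an index tree with the following properties.

- The root has one own mode and two children, $\mathsf L$ and $\mathsf R$.
- Every other inner node $u$ has $2g_u+1\ge3$ children and no own mode, and every leaf has one mode.
- The sum of the $g_u$ along each path from $\mathsf L$ or $\mathsf R$ to a leaf is at least $h$.

**Theorem 5.9.** *For every majority tree of gain $h$ and every $\tau\ge30$, there are mode sizes, ranks $\hat r_v\le3$, DRMs, and two distinct tensors $\mathcal T_\pm$ with identical sketches, such that $\rho_v\le170$ and $\tau_v\le\tau$ for both tensors, and*

$$
\tfrac12\|\mathcal T_+-\mathcal T_-\|_F\ge(\tau/18)^{h+1}\max_\pm\|\mathcal T_\pm-(\mathcal T_\pm)_{\hat{\mathcal R}}\|_F .
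$$

*Hence every recovery method loses a factor $(\tau/18)^{h+1}$ on one of the two tensors.*

*Proof.* Put $\nu=3/\tau\le1/10$ and $\theta=1/30$. The symbol $\sigma$ denotes a sign.

*Step 1: frames.* At each non-root node we construct mutually orthogonal vectors $s,t,w^+,w^-$ of norms $1,1,\nu,\nu$. We set

$$
x^\sigma=\sigma s+w^\sigma,\qquad B^\sigma=[\,s,\ t,\ x^\sigma\,].
$$

At a leaf, take any such vectors in $\mathbb R^4$.

For $m=2g+1$, let $\operatorname{maj}_m$ be the multilinear polynomial that agrees with the majority function on $\{\pm1\}^m$. Then

$$
\operatorname{maj}_m(\sigma+y_1,\dots,\sigma+y_m)=\sigma+\sum_{|J|>g}a_J^\sigma\prod_{i\in J}y_i,\qquad |a_J^+|=|a_J^-|\le1. \tag{5.6}
$$

Indeed, $a_J^\sigma$ is the average of $\operatorname{maj}_m(z)\prod_{i\in J}z_i$ over the sign vectors $z$ that equal $\sigma$ outside $J$. This average vanishes for $1\le|J|\le g$ and has modulus $2^{-g}$ for $|J|=g+1$. The sum in (5.6) has $4^g$ terms.

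Let $u$ have children $1,\dots,m$. We evaluate a monomial on vectors by taking the tensor product with $x_i^\sigma$ at its variables and $s_i$ at the other positions. Then (5.6) holds with $w_i^\sigma$ in place of $y_i$. Define $s_u=\bigotimes_is_i$, $t_u=\bigotimes_it_i$, and

$$
x_u^\sigma=\operatorname{maj}_m(x_1^\sigma,\dots,x_m^\sigma)+\gamma\Big(t_1\otimes s_2\otimes\dots\otimes s_m+s_1\otimes t_2\otimes\operatorname{maj}_{m-2}(x_3^\sigma,\dots,x_m^\sigma)\Big).
$$

Use (5.6) to expand $w_u^\sigma=x_u^\sigma-\sigma s_u$ into mutually orthogonal product vectors. None of them is $s_u$ or $t_u$. The part without a factor $w_i^\sigma$ is

$$
\gamma\,(t_1\otimes s_2+\sigma\, s_1\otimes t_2)\otimes s_3\otimes\dots\otimes s_m ,
$$

so $w_u^+\perp w_u^-$. The norm of $w_u^\sigma$ does not depend on $\sigma$. It is at most $\nu(2\nu)^g<\nu$ when $\gamma=0$, and it exceeds $\nu$ when $\gamma=\nu$. We choose $\gamma\in(0,\nu)$ so that it equals $\nu$. By construction,

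$$
B_u^\sigma=\Big(\bigotimes_iB_i^\sigma\Big)C_u,\qquad\text{with $C_u$ independent of $\sigma$.} \tag{5.7}
$$

For a child $c$ of $u$, write $x_u^\sigma=s_c\otimes\alpha_1+t_c\otimes\alpha_2+x_c^\sigma\otimes\xi$. Then $\xi$ is the coefficient of $w_c^\sigma$ in the expansion above. Its norm does not depend on $\sigma$, and

$$
0<\|\xi\|_2\le(2\nu)^g+\nu(2\nu)^{g-1}\le(3\nu)^g,\qquad \|\alpha_i\|_2\le\|x_u^\sigma\|_2+\|\xi\|_2\le2 . \tag{5.8}
$$

Let $\bar s$ and $\bar t$ be the products of the vectors $s$ and $t$ of the siblings of $c$. Every term of $\xi$ contains either a factor $w$, or both a factor $s$ and a factor $t$. Hence $\xi$ is orthogonal to $\bar s$ and $\bar t$.

*Step 2: the tensors.* Identify the own mode of the root with $\mathbb R^3\otimes\mathbb R^3$, and set

$$
\mathcal T_\sigma=\phi_{\mathsf L}^\sigma\otimes\phi_{\mathsf R}^\sigma,\qquad \phi^\sigma=s\otimes e_1+t\otimes e_2+\theta\,x^\sigma\otimes e_3 .
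$$

We have $\|\phi^\sigma\|_2^2=2+\theta^2(1+\nu^2)$ and $\langle\phi^+,\phi^-\rangle=2-\theta^2$. It follows that $\|\mathcal T_+-\mathcal T_-\|_F\ge4\theta$.

By symmetry, it suffices to consider $v$ in the subtree of $\mathsf L$. Write $\phi_{\mathsf L}^\sigma=s_v\otimes f_1+t_v\otimes f_2+x_v^\sigma\otimes f_3$ and $\Phi_v^\sigma=[f_1,f_2,f_3]$. Passing from a node to a child replaces these columns by

$$
\bar s\otimes f_1+\alpha_1\otimes f_3,\qquad \bar t\otimes f_2+\alpha_2\otimes f_3,\qquad \xi\otimes f_3 .
$$

By (5.8), $\theta_v:=\|f_3\|_2$ is positive, does not depend on $\sigma$, and at least halves at each step from $\theta_{\mathsf L}=\theta$. So $f_1$ and $f_2$ lie within $4\theta$ of $s\otimes\dots\otimes s\otimes e_1$ and $t\otimes\dots\otimes t\otimes e_2$. The column $f_3$ is orthogonal to these two orthonormal vectors. Since $4\sqrt2\,\theta<1/5$,

$$
\tfrac45|y|\le\|\Phi_v^\sigma y\|_2\le\tfrac65|y|,\qquad\text{where }|y|^2=y_1^2+y_2^2+\theta_v^2y_3^2 . \tag{5.9}
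$$

Now $\mathcal T_\sigma^v=B_v^\sigma(G_v^\sigma)^T$ with $G_v^\sigma=\Phi_v^\sigma\otimes\phi_{\mathsf R}^\sigma$. The cosine of the angle between $\phi_{\mathsf R}^+$ and $\phi_{\mathsf R}^-$ lies between $0$ and $1-\theta^2/2$. Therefore

$$
\|G_v^\sigma y\|_2\le2|y|,\qquad \|G_v^+y+G_v^-y'\|_2^2\ge\tfrac{\theta^2}2\big(|y|^2+|y'|^2\big). \tag{5.10}
$$

*Step 3: the DRMs.* Let $Y_v$ be an orthonormal basis of the orthogonal complement of $x^+-x^-=2s+w^+-w^-$ in $\operatorname{span}\{s,t,w^+,w^-\}$. Let $\mathcal K_v$ be the range of $G_v^+-G_v^-$, enlarged at a leaf by the third columns of $G_v^\pm$. Let $X_v$ be an orthonormal basis of the orthogonal complement of $\mathcal K_v$ in the range of $[G_v^+,G_v^-]$.

The matrices $Y_v^TB_v^\sigma$ and $X_v^TG_v^\sigma$ do not depend on $\sigma$. By (5.7), neither do the $\Omega_v$, nor the $\Psi_v$ at the inner nodes and the root. At a leaf, $\Psi_v=B_v^\sigma(X_v^TG_v^\sigma)^T$ involves only the columns $s$ and $t$ of $B_v^\sigma$. Thus all sketches agree.

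*Step 4: the constants.* For $z$ in the range of $B_v^\sigma$,

$$
\|Y_v^Tz\|_2^2\ge\Big(1-\frac{4+\nu^2}{4+2\nu^2}\Big)\|z\|_2^2\ge\frac{\|z\|_2^2}{\tau^2},
$$

so $\tau_v\le\tau$.

The quantity $\|X_v^TG_v^\sigma y\|_2$ is the distance from $G_v^\sigma y$ to $\mathcal K_v$. At an inner node, take $\hat r_v=3$. By (5.10), this distance is at least $\theta|y|/2$, so $\rho_v\le4/\theta$.

At a leaf, take $\hat r_v=2$. Here the distance is at least $\theta(y_1^2+y_2^2)^{1/2}/2$. By (5.9), the second singular value of $B_v^\sigma(\Phi_v^\sigma)^T$ is at least $4/5-\theta\|x_v^\sigma\|_2\ge3/4$. A unit vector in its leading two-dimensional right singular space is therefore $\Phi_v^\sigma y$, with $y=(B_v^\sigma)^Tz$ and $\|z\|_2\le4/3$. For such $y$ we have $\theta_v|y_3|\le1/20$ and $|y|\ge5/6$, so $y_1^2+y_2^2\ge|y|^2/2$. Hence $\rho_v\le4\sqrt2/\theta<170$.

*Step 5: the best error.* Project each leaf mode orthogonally onto $\operatorname{span}\{s,t\}$. The result has TTN rank at most $\hat{\mathcal R}$, and its squared error is at most $\nu^2\|\phi^\sigma\|_2^2\sum_v\theta_v^2$, where the sum runs over the leaves. By (5.8) and $2g+1\le4^g$, the children $c$ of a node $u\ne o$ satisfy $\sum_c\theta_c^2\le(6\nu)^{2g_u}\theta_u^2$. So the sum over the leaves is at most $2\theta^2(6\nu)^{2h}$, and the error is at most $2\theta(6\nu)^{h+1}$. Comparing with $\frac12\|\mathcal T_+-\mathcal T_-\|_F\ge2\theta$ completes the proof. $\square$

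If $\mathsf L$ and $\mathsf R$ carry complete ternary trees of height $h$, then $\pi=2h+2$. The lower bound is then $(\tau/18)^{\pi/2}$, so the power of $\tau$ in Theorem 5.4 is optimal within a factor two on these trees. The construction transfers to every tree.

**Corollary 5.10.** *Consider any index tree with $\pi\ge5$, and let $\kappa\ge5400$. Let $C^*$ be the best constant that a recovery method can guarantee in $\|\mathcal T-\widehat{\mathcal T}\|_F\le C^*\|\mathcal T-\mathcal T_{\hat{\mathcal R}}\|_F$, over all mode sizes, ranks, DRMs, and tensors with $\rho_v,\tau_v\le\kappa$. Then*

$$
(\kappa/2000)^{(\pi-4)/16}\le C^*\le2N\kappa\,(2\kappa^2)^\pi .
$$

*Proof.* The upper bound is Theorem 5.4. For the lower bound, we find a majority tree inside the given tree.

Start at a node $v$ with $\pi_v\ge5$, and follow first children as long as the register number does not drop. The last node reached has $i\ge2$ children with register number at least $\pi_v-i+1$. If $i\ge3$, keep $2\lfloor(i-1)/2\rfloor+1$ of them. If $i=2$, repeat this step once from the first of the two children, obtaining $i'\ge2$ nodes. If $i'\ge3$, keep $2\lfloor(i'-1)/2\rfloor+1$ of these. If $i'=2$, keep both, together with the second child from the first step.

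In each case we have kept $2g+1\ge3$ disjoint descendants of $v$, all with register number at least $\pi_v-4g$. Apply this recursively from the root. Stop at nodes with register number at most $4$, and replace each of them by one leaf below it. Along every path of the resulting tree, the numbers $g$ sum to at least $(\pi-4)/4$.

Among the $2g+1$ branches at the top, form two groups $\mathsf L$ and $\mathsf R$ of $2\lfloor(g-1)/2\rfloor+1$ branches each. A group of one is the branch itself, and in the case $i=i'=2$ we use the two lower branches. Place the mode of size $9$ in a leaf of a remaining branch. This gives a majority tree whose gain satisfies $h+1\ge(\pi-4)/8$. Apply Theorem 5.9 with $\tau=\sqrt{\kappa/6}$, and give all unused modes size one.

The non-root nodes of the given tree are of four kinds, according to the leaves of the majority tree that they contain.

- A node containing exactly the leaves of one non-root node of the majority tree inherits its DRMs and rank.
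- A node containing those of two children $a,b$ of a node $u$ with third child $c$ receives $Y=Y_a\otimes Y_b$ and $X=Y_c\otimes X_u$.
- A node containing all of them receives $Y=Y_{\mathsf L}\otimes Y_{\mathsf R}$ and $X=I$.
- A node containing none receives $Y=I$ and $X=Y_{\mathsf L}\otimes Y_{\mathsf R}$.

In the last three cases, let $\hat r$ be the rank of the matricization. It does not depend on $\sigma$, because all $B^\sigma$ and $G^\sigma$ have full column rank. The row and column spaces lie in tensor products of the ranges treated in Step 4. Hence all constants are at most $\max\{\tau^2,170\tau\}\le\kappa$.

Each sketch is either a leaf sketch from Theorem 5.9, or a contraction of sign-independent cores with matrices $Y_v^TB_v^\sigma$ and $X_v^TG_v^\sigma$. So the sketches agree, and $C^*\ge(\tau/18)^{(\pi-4)/8}=(\kappa/1944)^{(\pi-4)/16}$. $\square$

## 6. Structured and sequential sketchings for DTTNN

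Dense Gaussian DRMs are too large for tensors of high order, and practical DRMs share random factors between nodes. Theorem 5.4 applies to all of them, including the Khatri–Rao DRMs of [8]. We now derive probabilistic bounds for two families.

A *cascade* of length $\ell$ is a product $S$ of $\ell$ matrices of the form $I\otimes G_i\otimes I$. The $G_i$ are independent, and $G_i$ has $w_i$ columns and independent $\mathcal N(0,1/w_i)$ entries. The next lemma is of a known type [13, 14, 15]. We prove the version that we need.

**Lemma 6.1.** *Let $S$ be a cascade of length at most $\ell$, where $\ell\geq1$, with all $w_i\ge256\ell q$. Then $S/2$ is $q$-nonexpansive. For fixed $Q$ with at most $q$ orthonormal columns, $\sigma_{\min}(S^TQ)\ge1/3$ with probability at least $1-e^{-q}$.*

*Proof.* A factor with $w$ columns multiplies the squared norm of a fixed vector by a convex combination of variables $\chi_w^2/w$. For an integer $1\le t\le w/4$, the moments of $\chi^2_w/w$ of orders $t$ and $-t$ are

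$$
\prod_{j=0}^{t-1}(1+2j/w)\qquad\text{and}\qquad\prod_{j=1}^t(1-2j/w)^{-1}.
$$

Both are at most $e^{4t^2/w}$. Jensen's inequality and conditioning give $\mathbb E\|S^Tx\|_2^{\pm2t}\le e^{t^2/(64q)}$ for unit vectors $x$. The choice $t=q/2$ proves the first claim.

The choice $t=16q$ shows that $\|S^Tx\|_2\in[e^{-1/4},e^{1/4}]$ except with probability $2e^{-4q}$. Apply this to a $1/4$-net, with at most $9^q$ points, of the unit sphere in the range of $Q$. With probability at least $1-e^{-q}$, we get $\|S^TQ\|_2\le\frac43e^{1/4}$ and $\sigma_{\min}(S^TQ)\ge e^{-1/4}-\frac13e^{1/4}>\frac13$. $\square$

**Corollary 6.2.** *Suppose that each DRM has the form $SG/(2\sqrt{b+q})$, where $S$ is a possibly empty cascade as in Lemma 6.1 and $G$ is a standard Gaussian matrix with $b$ columns, independent of $S$. If assumption 1 of Theorem 5.6 holds, then Corollary 5.7 holds with $6\rho_G$ and $6\tau_G$ in place of $\rho_G$ and $\tau_G$.*

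*Proof.* Condition on $S$, and combine Lemma 6.1 with the proof of Corollary 5.7. Each event in assumption 3 has probability at most $e^{-q}+\beta/(8N)\le\beta/(4N)$. $\square$

**Nested TTN sketchings.** Use independent Gaussian factors with $256Nq$ columns. Define $\Xi_v=(\bigotimes_c\Xi_c)G_v$ from the leaves upwards, and let $(\Xi'_v)$ be an independent copy of this family. From the root downwards, set $\Lambda_o=1$ and

$$
\Lambda_v=\Big(\Lambda_u\otimes\bigotimes_{c}\Xi'_c\Big)G''_v,
$$

where $u$ is the parent of $v$ and $c$ runs over the siblings of $v$. Take $\Xi_v$ and $\Lambda_v$ as the cascades of $Y_v$ and $X_v$. They have length at most $N$. Assumption 1 holds because disjoint subtrees use different factors, as do the left and right DRMs.

For an input in TTN format on the same tree, all sketches are obtained by upward and downward sweeps. With $r_v$ and $p_v$ of order $k+\ln(N/\beta)$, the error constant is at most $NC^\pi$ for an absolute constant $C$. For tensor trains this is $O(d)$.

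**Sequential sketchings.** The sequential method of [8] first contracts the tensor with the matrices $Y_a$ of some pairwise disjoint nodes $a$ that are disjoint from $v$. Its sketch is the TTNN sketch with right DRM $(\bigotimes_aY_a)X_v$, and no probabilistic bound is given for it in [8]. Assumption 1 holds, because the reused matrices lie outside the subtree of $v$. If each node reuses at most $\ell$ Gaussian matrices, each with at least $256\ell q$ columns, then Corollary 6.2 applies after a scalar rescaling of the sketches.

## 7. Conclusions

We have shown that the TTNN sketch supports a recovery whose error constant is linear in the number of nodes and exponential only in the register number of the tree. An exponent of this order is necessary on every tree. The argument needs only local properties of the DRMs, so it also covers dependent and structured sketchings.

The improvement requires an upper bound on the constants $\tau_v$ and the solution of small semidefinite programs. Our probabilistic results hold with high probability rather than in expectation, and the analysis assumes exact arithmetic. The practical cost and floating point behavior of the recovery remain to be studied. It is also open whether, for Gaussian DRMs with constant oversampling on balanced trees, some recovery has a constant that is polynomial in the order and the ranks jointly.

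## References

[1] I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 33, 2011.

[2] L. Grasedyck. Hierarchical singular value decomposition of tensors. *SIAM J. Matrix Anal. Appl.*, 31, 2010.

[3] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

[4] Y. Nakatsukasa. Fast and stable randomized low-rank matrix approximation. arXiv:2009.11392, 2020.

[5] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.*, 53, 2011.

[6] D. Kressner, B. Vandereycken, and R. Voorhaar. Streaming tensor train approximation. *SIAM J. Sci. Comput.*, 45, 2023.

[7] A. Bucci and L. Robol. A multilinear Nyström algorithm for low-rank approximation of tensors in Tucker format. *SIAM J. Matrix Anal. Appl.*, 45, 2024.

[8] A. Bucci and G. Verzella. Randomized algorithms for streaming low-rank approximation in tree tensor network format. arXiv:2412.06111, 2024.

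[9] A. V. Mahankali, D. P. Woodruff, and Z. Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. arXiv:2207.07417, 2022.

[10] D. V. Savostyanov. Quasioptimality of maximum-volume cross interpolation of tensors. *Linear Algebra Appl.*, 458, 2014.

[11] Z. Qin, A. Lidiak, Z. Gong, G. Tang, M. B. Wakin, and Z. Zhu. Error analysis of tensor-train cross approximation. *NeurIPS*, 2022.

[12] A. I. Osinsky. Tensor trains approximation estimates in the Chebyshev norm. *Comput. Math. Math. Phys.*, 59, 2019.

[13] T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

[14] L. Ma and E. Solomonik. Cost-efficient Gaussian tensor network embeddings for tensor-structured inputs. *NeurIPS*, 2022.

[15] P. Cazeaux, M.-S. Dupuy, and R. Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.

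[16] S. L. Lacy and D. S. Bernstein. Subspace identification with guaranteed stability using constrained optimization. *IEEE Trans. Automat. Control*, 48, 2003.

[17] A. Liu and A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.

[18] R. Bhatia, T. Jain, and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.*, 37, 2019.

[19] R. Sethi and J. D. Ullman. The generation of optimal code for arithmetic expressions. *J. ACM*, 17, 1970.

[20] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.*, 26, 1983.

[21] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, Princeton University Press, 1956.
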